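\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\scites}{sumCite}
\DeclareMathOperator{\ucites}{unionCite}
\DeclareMathOperator{\fcites}{fusionCite}
\newcommand{\Ni}{N^{\mathrm{in}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Atom}{\textsc{Atomizing}}
\newcommand{\Extr}{\textsc{Extracting}}
\newcommand{\Divi}{\textsc{Dividing}}
\newcommand{\Token}{\textsc{Token Assignment}}
\newcommand{\Sat}{\textsc{3-Sat}}

\title{h-Index Manipulation by Splitting Articles:\\
Faster Algorithms and Nearly Matching\\ Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

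\begin{document}
\maketitle

\begin{abstract}
The h-index of a publication profile can be raised by splitting articles that were merged earlier. Van Bevern et al.\ [\emph{Quant.\ Sci.\ Stud.}\ 1:1529--1552, 2020] showed that $2^{O(h^4\log h)}\cdot n^{O(1)}$ time suffices to decide whether arbitrary splits can produce h-index~$h$ under the citation measures unionCite and sumCite. We lower the dependence on~$h$ to $2^{h^2}$ and $9^h$, respectively. For atomizing under the fusionCite measure, we lower it from $4^{h^2}$ to $(eh)^h$. We also prove fixed-parameter tractability for all three problems whose parameterized complexity with respect to~$h$ they left open. Assuming the Satisfiability Hypothesis, a weakening of the Exponential Time Hypothesis, none of our exponents can be reduced by a factor~$h^\eps$ for a fixed $\eps>0$.

\bigskip
\noindent\emph{Keywords:} citation graph, article splitting, parameterized complexity, running time lower bounds, problem kernels
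\end{abstract}

\section{Introduction}

Consider an author whose profile contains merged articles, each of which groups several versions of one work. Undoing a merge may turn one well-cited entry into several, and may thus raise the h-index, the largest~$h$ such that $h$~entries have at least $h$~citations each~\cite{Hir05}. We ask how the time needed to find such a manipulation grows with the desired h-index.

Our starting point is the work of van Bevern, Komusiewicz, Molter, Niedermeier, Sorge, and Walsh~\cite{split}, who introduced these splitting problems and whose terminology we adopt. Manipulation by \emph{merging} was studied earlier by de Keijzer and Apt~\cite{KA13} and by van Bevern et al.~\cite{merge}. Unrestricted merging is the special case of arbitrary splitting in which the profile starts as one merged article. This case is fixed-parameter tractable with respect to~$h$ under all three citation measures below~\cite[Corollary~2]{merge}. Pavlou and Elkind~\cite{PE16} and Yang~\cite{Yang26} treat other indices.

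\paragraph{Models for splitting articles.}
An instance consists of a directed \emph{citation graph} $D=(V,A)$, where $(u,v)\in A$ means that $u$ cites~$v$, a set $W\subseteq V$ of the author's articles, a partition~$\cP$ of~$W$ describing the current merges, and an integer~$h$. The citations of a part can be counted in three ways. The measure $\scites$ counts arcs. The measure $\ucites$, which Google Scholar was observed to use~\cite{merge}, counts distinct citing articles. The measure $\fcites$ also treats each citing part as a single article and ignores citations within a part.

Given a measure~$\mu$, the question is whether some permitted refinement~$\cR$ of~$\cP$ has h-index at least~$h$ under~$\mu$. The problems differ in what is permitted.
\begin{description}
\item[\normalfont\Atom$(\mu)$:] every $P\in\cP$ is either kept or split into singletons.
\item[\normalfont\Extr$(\mu)$:] every $P\in\cP$ contains at most one part of~$\cR$ that is not a singleton.
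\item[\normalfont\Divi$(\mu)$:] every refinement is permitted.
\end{description}

\paragraph{Conservative and cautious splitting.}
These variants have a budget~$k$ as additional input. The \emph{conservative} variants limit the number of changed parts by requiring $|\cP\setminus\cR|\le k$. The \emph{cautious} variants of extracting and dividing limit the number of splits by requiring $|\cR|-|\cP|\le k$.

\paragraph{Our results.}
Van Bevern et al.~\cite{split} gave two fixed-parameter algorithms for the parameter~$h$. Their Theorem~3 solves \Divi{} and its conservative variant for $\scites$ and $\ucites$ with parameter dependence $2^{O(h^4\log h)}$, and their Theorem~6 solves \Atom$(\fcites)$ with dependence~$4^{h^2}$. We know of no later improvement. They left open the parameterized complexity with respect to~$h$ of \textsc{Cautious Dividing} for $\scites$ and $\ucites$, of \Extr$(\fcites)$, and of \Divi$(\fcites)$.

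We speed up both algorithms and show that all three open problems are fixed-parameter tractable; see Table~\ref{tab:results}. Under the Satisfiability Hypothesis (SH, see Section~\ref{sec:prelim}), the power of~$h$ in each of our exponents is optimal. Every variant missing from the table is either solvable in linear time or W[1]-hard with respect to~$h$~\cite{split}, so this completes the classification. Our bounds for $\ucites$ also hold for unrestricted merging. Finally, dividing has a polynomial problem kernel for $\scites$ and $\ucites$, whereas extracting and dividing for $\fcites$ have none unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

The algorithms combine structural observations with established tools, which we credit where they are used. The two near-linear lower bounds on the exponent follow from known reductions~\cite{split,CJZ18}. The near-quadratic ones need new reductions, which encode a formula of size~$N$ with $h=O(\sqrt N)$. The closest precedent we know is the reduction of Kowalik and Soca{\l}a~\cite{KS18} to \textsc{List Edge Coloring} on $O(\sqrt N)$ vertices. Dividing offers no lists that restrict where an article may go. We enforce such restrictions by a sum-of-squares argument in the spirit of Behrend~\cite{Beh46}.

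\begin{table}[t]
\caption{Dependence of the running time on~$h$, omitting polynomial factors. ``Open'' means that fixed-parameter tractability was unknown. The last column assumes SH and holds for every fixed $\eps>0$.}
\label{tab:results}
\medskip
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Known~\cite{split} & New & Excluded\\
\midrule
\multicolumn{4}{@{}l}{$\scites$}\\
\quad (Conservative) Dividing & $2^{O(h^4\log h)}$ & $9^h$ (Thm.~\ref{thm:sum}) & $2^{O(h^{1-\eps})}$ (Prop.~\ref{prop:sum})\\
\quad Cautious Dividing & open & $9^h$ (Thm.~\ref{thm:sum}) & $2^{O(h^{1-\eps})}$ (Prop.~\ref{prop:sum})\\
\midrule
\multicolumn{4}{@{}l}{$\ucites$}\\
\quad (Conservative) Dividing & $2^{O(h^4\log h)}$ & $2^{h^2}$ (Thm.~\ref{thm:union}) & $2^{O(h^{2-\eps})}$ (Thm.~\ref{thm:unionlb})\\
\quad Cautious Dividing & open & $2^{h^2}$ (Thm.~\ref{thm:union}) & $2^{O(h^{2-\eps})}$ (Thm.~\ref{thm:unionlb})\\
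\midrule
\multicolumn{4}{@{}l}{$\fcites$}\\
\quad Atomizing & $4^{h^2}$ & $(eh)^h$ (Thm.~\ref{thm:atom}) & $2^{O(h^{1-\eps})}$ (from~\cite{split})\\
\quad Extracting & open & $2^{O(h^2)}$ (Thm.~\ref{thm:fusion}) & $2^{O(h^{2-\eps})}$ (Thm.~\ref{thm:fusionlb})\\
\quad Dividing & open & $2^{O(h^2\log h)}$ (Thm.~\ref{thm:fusion}) & $2^{O(h^{2-\eps})}$ (Thm.~\ref{thm:fusionlb})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $n:=|V|$, $m:=|A|$, and $[r]:=\{1,\dots,r\}$. Our algorithms assume $1\le h\le|W|$, since other instances are trivial. For $R\subseteq V$, let $\Ni(R)$ be the set of articles citing at least one article in~$R$, and let $\Ni(v):=\Ni(\{v\})$. Articles in $V\setminus W$ are \emph{external}. A \emph{private citation} comes from a new external article that cites nothing else.

The \emph{blocks} of a partition~$\cR$ of~$W$ are its parts together with the singletons of all external articles. For $R\in\cR$, the three measures are
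\begin{align*}
\scites(R)&:=\textstyle\sum_{v\in R}|\Ni(v)|,\\
\ucites(R)&:=|\Ni(R)|,\\
\fcites(R)&:=\text{the number of blocks other than $R$ that intersect $\Ni(R)$}.
\end{align*}
Only the last one depends on the rest of~$\cR$. We call~$R$ \emph{good} if $\mu(R)\ge h$ for the measure~$\mu$ under discussion. A solution is thus a permitted refinement with at least $h$~good parts.

A problem is \emph{fixed-parameter tractable} with respect to~$h$ if it can be solved in $f(h)\cdot n^{O(1)}$ time for a computable function~$f$. A \emph{polynomial problem kernel} is a polynomial-time transformation into an equivalent instance of size~$h^{O(1)}$; see~\cite{Cyg15} for background. All algorithms in this article are deterministic.

The \emph{size} of a \Sat{} formula is its number of variables plus its number of clauses. We use the \emph{Satisfiability Hypothesis} of Stearns and Hunt~\cite{SH90} in the following equivalent form~\cite[Lemma~2.1]{MIT26}.
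\begin{quote}
\textbf{SH.} There is no $\eps>0$ such that \Sat{} formulas of size~$N$ can be decided in $2^{O(N^{1-\eps})}$ time.
\end{quote}
The Exponential Time Hypothesis implies SH. Recent preprints report $2^{o(N)}$-time algorithms that refute the former~\cite{Ant26,Ope26}. These algorithms do not save a fixed power of~$N$ and are consistent with~SH.

Both near-quadratic lower bounds start from the following auxiliary problem.

\medskip
\noindent\Token\\
\textbf{Input:} $q$ \emph{left boxes} and $q$ \emph{right boxes}, numbered by~$[q]$ on each side, and a set of \emph{tokens}. Each token~$t$ is incident with one left box, numbered~$i(t)$, and one right box, numbered~$j(t)$. Each box~$b$ is incident with a set~$T_b$ of at most $3q$ tokens and has a list of $\delta_b\le 2q$ \emph{demands}, which are subsets of~$T_b$.\\
\textbf{Question:} Can each token be given to one of its two boxes so that every box receives a token from each of its demands?

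\begin{lemma}\label{lem:token}
A \Sat{} formula of size~$N$ can be transformed in polynomial time into an equivalent \Token{} instance with $q=O(\sqrt N)$.
\end{lemma}

\begin{proof}
Following Tovey~\cite{Tov84}, replace each variable with more than three occurrences by one copy per occurrence, and link the copies by a cycle of implications. The new formula has size~$O(N)$, at most three literals per clause, and at most three occurrences per variable. Take the least~$q$ such that there are at most $q^2$ clauses and at most $q^2$ variables. Distribute the clauses over the left boxes and the variables over the right boxes, at most $q$ per box.

Each occurrence of a literal is a token, incident with the boxes of its clause and its variable. The occurrences in a clause form a demand of that clause's box. Each pair of a positive and a negative occurrence of a variable forms a demand of that variable's box. A variable has at most two such pairs, so the bounds on~$|T_b|$ and~$\delta_b$ hold.

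Given a satisfying assignment, we meet all demands by giving true occurrences to the left and false ones to the right. Conversely, if all demands are met, then the occurrences given to the left include one from every clause and no complementary pair. Making them true satisfies the formula.
\end{proof}

\section{sumCite and unionCite}\label{sec:sumunion}

For these two measures, atomizing and extracting take linear time~\cite{split}, so we study dividing. We first dispose of the budgets, then give the algorithms, and finally prove the lower bounds.

For $P\subseteq W$, let $\ell(P)$ be the largest $\ell\le h$ such that $P$ contains $\ell$ pairwise disjoint good subsets. Let $\cG$ be the set of good parts of~$\cP$.

\begin{lemma}\label{lem:budget}
For $\mu\in\{\scites,\ucites\}$, an instance is a yes-instance of
\begin{enumerate}
\item \Divi$(\mu)$ if and only if $\sum_{P\in\cG}\ell(P)\ge h$;
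\item \textsc{Cautious Dividing}$(\mu)$ if and only if $\sum_{P\in\cG}\ell(P)\ge h$ and $|\cG|+k\ge h$;
\item \textsc{Conservative Dividing}$(\mu)$ if and only if $|\cG|+\sum_{P\in\cG'}(\ell(P)-1)\ge h$, where $\cG'$ consists of $\min\{k,|\cG|\}$ parts of~$\cG$ with the largest $\ell$-values.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether a set is good depends only on that set, and supersets of good sets are good. Hence parts outside~$\cG$ have no good subsets and need not be split. A part $P\in\cG$ can be partitioned into exactly $r$ good sets for each $r\in[\ell(P)]$: take $r$ disjoint good subsets and add the remaining articles to one of them. This gains $r-1$ good parts using $r-1$ splits. Conversely, obtaining $r$ good parts from~$P$ takes at least $r-1$ splits and implies $\min\{r,h\}\le\ell(P)$. Since more than $h$ good parts are never needed, the three statements follow.
\end{proof}

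We can compute~$\cG$ in linear time and accept if $|\cG|\ge h$. Thus, all three variants come down to computing $\ell(P)$ for fewer than $h$ parts.

\paragraph{Dividing under sumCite.}
Here, computing $\ell(P)$ is a bin covering problem. We use the standard dynamic program over multiplicity vectors and bound the size of its table.

\begin{theorem}\label{thm:sum}
\Divi$(\scites)$ and its conservative and cautious variants can be solved in $O(9^h+n+m)$ time.
\end{theorem}

\begin{proof}
Fix $P\in\cG$. Give $v\in P$ the weight $\min\{h,|\Ni(v)|\}$ and ignore articles of weight zero. A set is good exactly if its weight is at least~$h$.

A \emph{scan} goes through the articles in some order, adds each to an open group, and closes this group as soon as its weight reaches~$h$. Its state is the pair $(c,r)$ of the number of closed groups and the open weight $r<h$. Closed groups are disjoint and good. Conversely, any disjoint good sets can be shrunk to inclusion-minimal ones and listed consecutively, and then the scan closes each of them. So it suffices to maximize~$c$ over all orders. Every closed group weighs less than~$2h$. Hence, if the total weight is at least~$2h^2$, then $\ell(P)=h$.

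Otherwise, let $n_s$ be the number of articles of weight $s\in[h]$. Then $\sum_s s(n_s+1)\le 3h^2$, and the inequality of arithmetic and geometric means gives
\[
\prod_{s=1}^h(n_s+1)=\frac1{h!}\prod_{s=1}^h s(n_s+1)\le\frac{(3h)^h}{h!}\le(3e)^h .
\]
For every integer vector~$x$ with $0\le x_s\le n_s$, let $F(x)$ be the lexicographically largest state reachable by scanning exactly $x_s$ articles of each weight~$s$. An article of weight~$s$ changes $(c,r)$ into $(c,r+s)$ if $r+s<h$, and into $(c+1,0)$ otherwise. This map~$g_s$ is monotone in the lexicographic order. Therefore $F(0)=(0,0)$ and
\[
F(x)=\max_{s:\,x_s>0}g_s\bigl(F(x-\mathbf e_s)\bigr),
\]
where $\mathbf e_s$ is the $s$th unit vector. Filling the tables for all parts takes $(3e)^h\cdot h^{O(1)}$ time, which is $O(9^h)$ because $3e<9$. Lemma~\ref{lem:budget} completes the proof.
\end{proof}

\paragraph{Dividing under unionCite.}
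We shrink each part to at most $h^2$ articles. The exchange argument is of the kind underlying crown decompositions and the expansion lemma~\cite[Chapter~2]{Cyg15}.

\begin{lemma}\label{lem:shrink}
For $\ucites$ and $P\subseteq W$, a set $P'\subseteq P$ with $|P'|\le h^2$ and $\ell(P')=\ell(P)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
A \emph{selection} is a partial map~$\varphi$ from~$P$ to~$V$ such that $\varphi(v)$ cites~$v$ and every article has at most $h$ preimages. Compute a selection~$\varphi$ with a largest domain by matching~$P$ to $h$ copies of~$\Ni(P)$.

If the domain has at least $h^2$ articles, then let $P'$ consist of $h^2$ of them. List them so that articles with the same image are consecutive, and deal them cyclically to $h$ sets. Each set receives $h$ articles with distinct images and is thus good. Hence $\ell(P')=h=\ell(P)$.

Otherwise, let $P'$ be the domain. A \emph{chain} is a sequence $v_0,\dots,v_r$ of distinct articles, $r\ge0$, such that $v_0\in P\setminus P'$ and, for each $i\in[r]$, we have $v_i\in P'$ and $\varphi(v_i)$ cites~$v_{i-1}$. Let $Z$ be the set of last articles of chains. Then $P\setminus P'\subseteq Z$.

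Consider $u\in\Ni(Z)$, and let $v_0,\dots,v_r$ be a chain whose last article is cited by~$u$. Each preimage of~$u$ lies on this chain or extends it, and so belongs to~$Z$. Moreover, $u$ has exactly $h$ preimages. If it had fewer, then mapping $v_{i-1}$ to~$\varphi(v_i)$ for all $i\in[r]$ and $v_r$ to~$u$ would give a selection with a larger domain. Call these preimages $u^1,\dots,u^h$.

Now let $R_1,\dots,R_\ell\subseteq P$ be disjoint and good, where $\ell\le h$, and put
\[
R_i':=(R_i\setminus Z)\cup\{u^i\mid u\in\Ni(Z)\}.
\]
These sets are pairwise disjoint subsets of~$P'$, and
$\Ni(R_i')\supseteq\Ni(R_i\setminus Z)\cup\Ni(Z)\supseteq\Ni(R_i)$.
They are therefore good, which proves $\ell(P')=\ell(P)$.
\end{proof}

\begin{theorem}\label{thm:union}
\Divi$(\ucites)$ and its conservative and cautious variants can be solved in $2^{h^2}\cdot n^{O(1)}$ time.
\end{theorem}

\begin{proof}
For $P\in\cG$, compute~$P'$ by Lemma~\ref{lem:shrink}, and let $f$ be the indicator function of the good subsets of~$P'$. The subset convolution $(f*g)(X):=\sum_{Y\subseteq X}f(Y)g(X\setminus Y)$ of two integer functions can be computed for all $X\subseteq P'$ in time $2^{|P'|}$ times a polynomial in~$|P'|$ and the bit length of the values~\cite{BHKK07}. For $r\in[h]$, the $r$-fold convolution of~$f$, evaluated at~$P'$, counts the ordered partitions of~$P'$ into $r$ good sets. It is positive exactly if $r\le\ell(P')$. All values have $h^{O(1)}$ bits. We thus obtain each $\ell(P)$ within the claimed time and apply Lemma~\ref{lem:budget}.
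\end{proof}

\begin{corollary}\label{cor:kernel}
For $\mu\in\{\scites,\ucites\}$, \Divi$(\mu)$ and its conservative and cautious variants have problem kernels with $O(h^4)$ articles and citations.
\end{corollary}

\begin{proof}
For $\scites$, first replace every citation of an article in~$W$ by a private one, so that the two measures coincide. If $|\cG|\ge h$, then output a trivial yes-instance. Otherwise, restrict the profile to the sets~$P'$ for $P\in\cG$, making all other articles external. For each of the at most $h^3$ articles left in the profile, keep $h$ incoming citations, or all if there are fewer. This does not change which subsets are good. Delete all other citations and all isolated external articles, and replace $k$ by $\min\{k,h\}$. By Lemmas~\ref{lem:budget} and~\ref{lem:shrink}, the answer is unchanged.
\end{proof}

\paragraph{Lower bounds.}
For $\scites$, we use a reduction of Chen, Jansen, and Zhang~\cite[Section~2]{CJZ18}. For each fixed $\gamma>0$, it transforms a \Sat{} formula of size~$N$ in polynomial time into jobs of positive integer lengths and integers $M=O(N)$ and $B=O(N^{1+\gamma})$. The formula is satisfiable if and only if the jobs can be distributed over $M$ machines with load at most~$B$ each. We combine this with the padding from~\cite[Theorem~4]{split}.

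\begin{proposition}\label{prop:sum}
Assuming SH, neither \Divi$(\scites)$ nor its conservative or cautious variant can be solved in $2^{O(h^{1-\eps})}\cdot n^{O(1)}$ time for any $\eps>0$.
\end{proposition}

\begin{proof}
We may assume $\eps<1$. Apply the reduction with $\gamma=\eps$. Multiply all lengths by $\lceil M/B\rceil$ and put $h:=\lceil M/B\rceil B$, so that $M\le h\le M+B$. Reject if the total length exceeds~$Mh$, and otherwise add unit jobs until it equals~$Mh$. The formula is now satisfiable exactly if there are $M$ disjoint groups of jobs of length at least~$h$ each.

Create one part that has an article for each job, with as many private citations as the job is long. Add $h-M$ singleton parts with $h$ private citations each. This instance is equivalent to the formula, also with conservative budget~$1$ or cautious budget $M-1$. The supposed algorithm would decide it in $2^{O(N^{1-\eps^2})}$ time.
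\end{proof}

For $\ucites$, we build an instance with only $h$ citing articles, so that every good part must be cited by all of them. Each box of a \Token{} instance becomes one good part. The difficulty is to keep a token out of all boxes other than its own two while spending only a constant number of citations on it.

\begin{theorem}\label{thm:unionlb}
Assuming SH, neither \Divi$(\ucites)$ nor its conservative or cautious variant can be solved in $2^{O(h^{2-\eps})}\cdot n^{O(1)}$ time for any $\eps>0$. This holds even if $\cP=\{W\}$ and all citations come from $h$ external articles.
\end{theorem}

\begin{proof}
We reduce from \Token{} in polynomial time with $h:=164q+1$. By Lemma~\ref{lem:token}, the supposed algorithm would then decide \Sat{} in $2^{O(N^{1-\eps/2})}$ time, where we assume $\eps<1$.

First, choose for each token~$t$ a number $\sigma=\sigma(t)\in[30q]$, and define its \emph{key}
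\[
\kappa(t):=\bigl(\sigma,\ \sigma+i(t),\ \sigma+2i(t),\ \sigma+j(t),\ \sigma+2j(t)\bigr)\in[32q]^5 .
\]
We require that the keys of any two tokens sharing a box differ in every coordinate. This can be achieved greedily: a token shares a box with fewer than $6q$ others, and each of them rules out at most five values of~$\sigma$.

The set~$U$ of external articles consists of
\begin{itemize}
\item one article~$z$,
\item \emph{key articles} $c_{r,x}$ for $r\in[5]$ and $x\in[32q]$, and
\item \emph{demand articles} $d_{s,y}$ for $s\in\{\text{left},\text{right}\}$ and $y\in[2q]$.
\end{itemize}
Thus $|U|=h$. For a token~$t$, let $K_t:=\{c_{r,\kappa_r(t)}\mid r\in[5]\}$. For a box~$b$ on side~$s$, let $K_b:=\bigcup_{t\in T_b}K_t$, which is a disjoint union, and let $E_b:=\{d_{s,y}\mid y\in[\delta_b]\}$. Add $h-2q$ dummy boxes with $T_b=K_b=E_b=\emptyset$. The set~$W$ consists of
\begin{itemize}
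\item an \emph{anchor}~$a_b$ for each of the $h$ boxes, cited by $U\setminus(K_b\cup E_b)$,
\item an article~$v_t$ for each token~$t$, cited by~$K_t$ and by each $d_{s,y}$ such that $t$ belongs to the $y$th demand of its box on side~$s$, and
\item an article~$w_t$ for each token~$t$, cited by~$K_t$.
\end{itemize}
There are no other citations. Put $\cP:=\{W\}$. Use $k=1$ for the conservative variant and $k=h-1$ for the cautious variant.

Every key article cites exactly $h$ articles. Indeed, suppose it lies in~$K_t$ for exactly $\alpha$ tokens~$t$. No two of these share a box, so it lies in~$K_b$ for exactly $2\alpha$ boxes. It therefore cites $h-2\alpha$ anchors and $2\alpha$ other articles.

($\Rightarrow$) Take an assignment that meets all demands. Form one part per box, containing its anchor. Put $v_t$ into the part of the box receiving~$t$, and $w_t$ into the part of the other box of~$t$. The part of~$b$ is cited by all of~$K_b$ because it contains $v_t$ or~$w_t$ for each $t\in T_b$. It is cited by all of~$E_b$ because the demands are met, and by the rest of~$U$ because it contains~$a_b$. We obtain a partition into exactly $h$ good parts, which respects either budget.

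($\Leftarrow$) Take $h$ good parts of a solution. Each is cited by all of~$U$. Since $z$ cites only the $h$ anchors, each of these parts contains exactly one anchor. Let $R_b$ be the one containing~$a_b$. Since a key article cites exactly $h$ articles, it cites exactly one article in each~$R_b$.

Let $S_b$ be the multiset that contains a token~$t$ once for each of $v_t,w_t$ that lies in~$R_b$. The key articles not citing~$a_b$ are those in~$K_b$, so the sets~$K_t$ for $t\in S_b$ partition~$K_b$. So do the sets~$K_t$ for $t\in T_b$. Hence every weighting~$\omega$ of the key articles, extended additively to sets, satisfies
\begin{equation}\label{eq:weights}
\sum_{t\in S_b}\omega(K_t)=\sum_{t\in T_b}\omega(K_t).
\end{equation}
Suppose that $b$ is the left box numbered~$p$. Choose
\[
\omega(c_{1,x}):=x^2+4px+2p^2,\qquad
\omega(c_{2,x}):=-2x^2-4px,\qquad
\omega(c_{3,x}):=x^2,
\]
and give all other key articles weight zero. For any token~$t$, with $\sigma=\sigma(t)$ and $i=i(t)$, we get
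\[
\omega(K_t)=\sigma^2-2(\sigma+i)^2+(\sigma+2i)^2-4pi+2p^2=2(i-p)^2 .
\]
The right-hand side of~\eqref{eq:weights} is thus zero, and all terms on the left are nonnegative. It follows that $i(t)=p$ for every $t\in S_b$. For a right box, argue in the same way with coordinates $1,4,5$ in place of $1,2,3$. Hence, for each of the $2q$ original boxes, $v_t\in R_b$ implies $t\in T_b$.

Give~$t$ to the original box~$b$ with $v_t\in R_b$ if there is one, and to either of its boxes otherwise. Consider the $y$th demand of a box~$b$ on side~$s$. The article $d_{s,y}$ does not cite~$a_b$, so it cites some $v_t\in R_b$. Then $b$ is the box of~$t$ on side~$s$. Therefore $t$ belongs to this demand and is given to~$b$.
\end{proof}

\section{fusionCite}\label{sec:fusion}

Under $\fcites$, splitting one part can change the citation counts of others, so the parts cannot be handled separately.

\paragraph{Manipulation by atomizing.}
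We follow the proof of~\cite[Theorem~6]{split} in using Tur\'an's theorem to bound the number of relevant parts. The saving comes from the fact that at most $h$ of them have to stay merged.

\begin{theorem}\label{thm:atom}
\Atom$(\fcites)$ can be solved in $O((eh)^h\cdot(n+m))$ time.
\end{theorem}

\begin{proof}
Call $P\in\cP$ a \emph{candidate} if $|P|\ge2$ and $|\Ni(P)\setminus P|\ge h$. The candidates can be found in linear time.

Suppose that there are at least $h^2$ candidates. For each candidate~$P$, fix $h$ articles in $\Ni(P)\setminus P$. Join two candidates by an edge if one contains at least two of the articles fixed for the other. The articles fixed for one candidate cause at most $h/2$ edges, so the average degree is at most~$h$. By Tur\'an's theorem, a graph with $\nu$ vertices and average degree~$d$ has an independent set of size at least $\nu/(d+1)$. As $h^2/(h+1)>h-1$, there are $h$ pairwise nonadjacent candidates. Keep these and atomize all other parts. The articles fixed for a kept candidate then lie in $h$ distinct blocks, so we can accept.

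Now suppose that there are fewer than $h^2$ candidates. Given a solution, choose $h$ good parts and atomize all others. The chosen parts remain good, and those that are not singletons are candidates. It thus suffices to try each set of at most $h$ candidates, atomize everything else, and compute the h-index in linear time. There are at most $\sum_{r\le h}\binom{h^2}{r}\le(eh)^h$ such sets.
\end{proof}

The reduction in~\cite[Theorem~5]{split} maps a \Sat{} formula of size~$N$ to an equivalent instance of \Atom$(\fcites)$ with $h=O(N)$. Hence SH excludes $2^{O(h^{1-\eps})}\cdot n^{O(1)}$ time for this problem.

\paragraph{Manipulation by extracting and dividing.}
Although the parts influence each other, a solution is certified by the way it groups a few articles.

\begin{lemma}\label{lem:witness}
Let $\cR$ be a partition of~$W$ with h-index at least~$h$ under $\fcites$. There is a set $X\subseteq W$ with $|X|\le2h^2$ such that every partition of~$W$ inducing the same partition of~$X$ as~$\cR$ has h-index at least~$h$.
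\end{lemma}

\begin{proof}
Choose good parts $R_1,\dots,R_h$. For each~$i$, choose $h$ arcs whose heads lie in~$R_i$ and whose tails lie in $h$ distinct blocks other than~$R_i$. Let $X$ consist of all endpoints of these arcs that belong to~$W$.

Suppose that $\cR'$ induces the same partition of~$X$. External articles are singleton blocks in both partitions, so two endpoints share a block of~$\cR'$ exactly if they share a block of~$\cR$. Thus the heads chosen for~$R_i$ lie in one part~$R_i'$ of~$\cR'$, the parts $R_1',\dots,R_h'$ are distinct, and the tails chosen for~$R_i$ lie in $h$ distinct blocks other than~$R_i'$. Hence every~$R_i'$ is good.
\end{proof}

Lemma~\ref{lem:witness} lets us apply random separation~\cite{CCC06}, a relative of color coding~\cite{AYZ95}. A family of subsets of a set~$\Omega$ is \emph{$r$-universal} if, for all $Y\subseteq X\subseteq\Omega$ with $|X|\le r$, some member~$F$ satisfies $F\cap X=Y$. Naor, Schulman, and Srinivasan~\cite{NSS95} showed that such a family can be listed in $2^r r^{O(\log r)}\cdot|\Omega|^{O(1)}$ time.

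\begin{theorem}\label{thm:fusion}
\Extr$(\fcites)$ can be solved in $4^{h^2}h^{O(\log h)}\cdot n^{O(1)}$ time, and \Divi$(\fcites)$ can be solved in $2^{O(h^2\log h)}\cdot n^{O(1)}$ time.
\end{theorem}

\begin{proof}
Both algorithms list permitted refinements and accept if one has h-index at least~$h$. So they never accept a no-instance. For a yes-instance, fix a solution~$\cR$ and the set~$X$ from Lemma~\ref{lem:witness}. It suffices to show that some listed refinement induces the same partition of~$X$ as~$\cR$.

For extracting, take a $2h^2$-universal family on~$W$. For each member~$F$, list the partition~$\cR_F$ consisting of the nonempty sets $P\cap F$ for $P\in\cP$ and the singletons of $W\setminus F$. This is a permitted refinement. Moreover, $\cR=\cR_S$, where $S$ is the union of the parts of~$\cR$ that are not singletons. Some member satisfies $F\cap X=S\cap X$, and then $\cR_F$ and~$\cR$ induce the same partition of~$X$.

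For dividing, let $\beta:=\lceil\log_2(2h^2)\rceil$ and take a $2h^2\beta$-universal family on $W\times[\beta]$. A member labels each article of~$W$ with a string of $\beta$ bits. For each member, list the refinement in which two articles share a part exactly if they lie in the same part of~$\cP$ and have the same label. At most $2h^2$ parts of~$\cR$ intersect~$X$, so we can assign distinct strings to them. Requiring each article of~$X$ to carry the string of its part prescribes at most $2h^2\beta$ bits. Some member meets this requirement, and its refinement induces the same partition of~$X$ as~$\cR$.
\end{proof}

The construction for Theorem~\ref{thm:unionlb} cuts one merged article into many large parts, which extracting cannot do. We therefore give each box its own merged article and let citations within the profile prevent a token from being used twice.

\begin{theorem}\label{thm:fusionlb}
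Assuming SH, neither \Extr$(\fcites)$ nor \Divi$(\fcites)$ can be solved in $2^{O(h^{2-\eps})}\cdot n^{O(1)}$ time for any $\eps>0$, even if the citation graph is acyclic.
\end{theorem}

\begin{proof}
We reduce from \Token{} in polynomial time with $h:=6q$, which suffices by Lemma~\ref{lem:token}. The instance is built as follows.
\begin{itemize}
\item For each box~$b$, create a part $P_b\in\cP$ containing an anchor~$a_b$. Every right anchor cites every left anchor.
\item For each token~$t$ with left box~$b$ and right box~$b'$, add an article~$u_t$ to~$P_b$ and an article~$v_t$ to~$P_{b'}$. Add the citations $(v_t,u_t)$ and $(u_t,a_b)$.
\item For each demand of a box~$b$, add an external \emph{demand article}. It cites the articles in~$P_b$ that represent the tokens of this demand.
\item Give $h-\delta_b$ private citations to each right anchor~$a_b$, and give $h-\delta_b-q-|T_b|\ge0$ private citations to each left anchor~$a_b$.
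\item Add $h-2q$ singleton parts with $h$ private citations each.
\end{itemize}
The graph is acyclic: all arcs go forward if we list first the external articles, then the right parts, then the articles~$u_t$, and finally everything else.

Let $\cR$ be any refinement of~$\cP$, and let $R_b$ be its part containing~$a_b$. At most $\delta_b+|T_b|\le5q<h$ articles cite $P_b\setminus\{a_b\}$, so no part inside~$P_b$ other than~$R_b$ can be good. Hence $\cR$ has h-index at least~$h$ exactly if all $2q$ parts~$R_b$ are good. Say that $b$ \emph{claims} $t\in T_b$ if the article representing~$t$ in~$P_b$ lies in~$R_b$.

For a right box~$b$, exactly $h$ articles cite~$P_b$, and all are external. So $R_b$ is good exactly if $b$ claims a token from each of its demands.

For a left box~$b$, the part~$R_b$ always receives its private citations and one citation from each of the $q$ parts containing a right anchor. These are $h-\delta_b-|T_b|$ citations. It receives one more for each demand from which $b$ claims a token. Every further citing block arises from a token $t\in T_b$, and each token contributes at most one:
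\begin{enumerate}
\item If $b$ does not claim~$t$, then $t$ contributes the block of~$u_t$.
\item If only $b$ claims~$t$, then $t$ contributes the block of~$v_t$.
\item If both boxes claim~$t$, then $t$ contributes nothing, since $u_t\in R_b$ and the block of~$v_t$ has already been counted.
\end{enumerate}

($\Rightarrow$) Given an assignment that meets all demands, let each box claim exactly the tokens it receives, and extract all other token articles as singletons. This refinement is permitted in both problems. Case~3 does not occur, and the blocks contributed by different tokens are distinct singletons. Thus every~$R_b$ has exactly $h$ citations.

($\Leftarrow$) Suppose that all~$R_b$ are good. By the counts above, every box claims a token from each of its demands, and Case~3 does not occur. So no token is claimed twice. Giving each claimed token to the box claiming it, and the other tokens to either of their boxes, meets all demands.
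\end{proof}

Finally, Corollary~\ref{cor:kernel} presumably has no counterpart for these two problems.

\begin{proposition}\label{prop:nokernel}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, neither \Extr$(\fcites)$ nor \Divi$(\fcites)$ has a polynomial problem kernel with respect to~$h$.
\end{proposition}

\begin{proof}
Consider any number of \textsc{Vertex Cover} instances~$G_i$, all with $\nu$ vertices, $\eta$ edges, and budget $\tau<\nu$. By the cross-composition theorem~\cite{BJK14}, it suffices to build in polynomial time one instance, with $h$ polynomial in $\nu+\eta$, that is a yes-instance exactly if some~$G_i$ is.

Put $h:=\nu+\eta-\tau$. For each~$G_i$, create a part consisting of its vertices and an anchor~$a_i$ cited by all these vertices. Each edge becomes an external article citing its two endpoints. Add $h-1$ singleton parts with $h$ private citations each. A solution exists exactly if one further good part can be formed.

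If $S$ is a vertex cover of~$G_i$ with $|S|\le\tau$, then extracting all other vertices leaves $S\cup\{a_i\}$ with $\nu-|S|+\eta\ge h$ citations. Conversely, consider a good part formed from the part of~$G_i$. Let $S$ be its set of vertices, and let $\rho$ be the number of edges of~$G_i$ not covered by~$S$. The part has at most $(\nu-|S|)+(\eta-\rho)$ citations, so $|S|+\rho\le\tau$. Adding one endpoint of each uncovered edge to~$S$ gives a vertex cover of size at most~$\tau$.
\end{proof}

\section{Conclusion}

Every splitting problem of van Bevern et al.~\cite{split} is now classified with respect to~$h$. Assuming SH, the NP-hard but fixed-parameter tractable variants fall into two groups. The exponent is essentially linear in~$h$ for dividing under $\scites$ and atomizing under $\fcites$. It is essentially quadratic for dividing under $\ucites$ and for extracting and dividing under $\fcites$. In particular, $\fcites$ alone does not prevent fixed-parameter algorithms for manipulation: the known W[1]-hardness results rely on the budget.

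Our lower bounds do not rule out savings of a factor~$h^{o(1)}$ in the exponent. We leave open whether \Divi$(\fcites)$ can be solved in $2^{O(h^2)}\cdot n^{O(1)}$ time and \Atom$(\fcites)$ in $2^{O(h)}\cdot n^{O(1)}$ time. We have not implemented the algorithms, and it would be useful to measure how far Lemma~\ref{lem:shrink} shrinks real profiles.

\end{document}
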